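# Robustness of Maximum Likelihood in Log-Spline Models

Claude

*Autonomous unpublished manuscript*

Let $P$ be an arbitrary distribution on a compact interval. A log-spline model based on $J$ $B$-splines is fitted by maximum likelihood to a random sample of size $n$ from $P$, in which $\nu$ observations have been replaced by arbitrary values. It is shown that the total variation error of the estimate is at most a constant times the sum of $\sqrt{J/n}$, $\nu/n$ and the total variation distance from $P$ to the slowly varying members of the model. The corresponding bound holds for Hellinger distance. There is no assumption on $P$, no restriction relating $J$ to $n$ and no logarithmic factor. In particular, the estimate has the optimal rate under contamination and is consistent for every density. Up to a power of $\log\log n$, the bounds extend to tensor products. By contrast, with knots at quantiles, one long tail interval can destroy a cubic fit on all the other intervals.

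*Key words and phrases.* Exponential families, $B$-splines, maximum likelihood, oracle inequalities, contamination, weak Chebyshev spaces.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be a random sample from a distribution $P$ on a compact interval $\mathscr Y$, and let $\mathscr S$ be a $J$-dimensional space of splines on $\mathscr Y$. The densities whose logarithms lie in $\mathscr S$ form a *log-spline model*. Let $\hat f$ maximize the log-likelihood over this model, and let $f^*$ maximize the expected log-likelihood.

Stone (1990) treated such models as approximations rather than as assumptions. He obtained optimal rates for $\hat f$ when $P$ has a continuous, positive density $f$ and $J=o(n^{0.5-\varepsilon})$. His treatment of modeling error rests on the bound $\|f^*-f\|_\infty=O(\delta)$ of Stone (1989), where $\delta$ is the uniform distance from $\log f$ to $\mathscr S$. He found this bound surprising, since likelihood has no evident connection with the norm in question.

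However, $\delta$ is infinite or undefined as soon as $P$ has a gap, a pole or an atom, no matter how little probability is involved. A model can hardly be expected to do more than assign nearly correct probabilities to events. We ask whether that is enough for maximum likelihood to work.

For general models it is not. Take an exponential distribution with large rate $b$, truncated to $[0,1]$, and move mass $1/b$ to the point 1. The mean roughly doubles, so the fitted rate is roughly halved. Examples of this kind have led to procedures designed to replace maximum likelihood.

We will show that in log-spline models the damage done by misplaced mass is only proportional to that mass. Let $\|\cdot\|$ denote the total variation norm and $H$ the Hellinger distance. If $\nu$ of the observations are altered arbitrarily, then

$$E\|\hat f-P\|\le M\Big[\inf_{g\in\mathscr G}\|P-g\|+\sqrt{J/n}+\nu/n\Big]$$

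and

$$EH^2(\hat f,P)\le M\Big[\inf_{g\in\mathscr G}H^2(P,g)+(J+\nu)/n\Big].$$

Here $\mathscr G$ consists of the members of the model that vary slowly relative to the knots. For equally spaced knots it includes all members lying between two prescribed positive bounds. The constant $M$ does not depend on $P$, $J$ or $n$, and the likelihood is maximized over the whole model, not over $\mathscr G$.

At the uniform density, the derivative of the map $P\mapsto f^*$ is the orthogonal projection onto $\mathscr S$. Our main inequality is therefore a global, nonlinear form of the boundedness of this projection in $L_1$, or equivalently in $L_\infty$ [see de Boor (1976)]. The projections onto polynomials and trigonometric polynomials have unbounded norms, so the corresponding total variation inequality is false for those exponential families. Nor does it follow merely from the small supports of $B$-splines. We give an example, with knots at quantiles, in which a single knot interval causes the fit to degenerate everywhere else.

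Subsequent theory for log-spline models includes Barron and Sheu (1991), Stone (1994), Huang (2001) and, for penalized estimates, Hou, Zhao, Li and van der Laan (2026). In these papers the true log-density is bounded. The general theory of sieves measures the modeling error of maximum likelihood by Kullback–Leibler divergence or a stronger discrepancy; see Wong and Shen (1995) and Birgé and Massart (1998). An arbitrarily small contamination can make such a discrepancy infinite.

Bounds of the displayed type are known for minimum-distance estimates [Yatracos (1985), Devroye and Lugosi (2001), Baraud, Halconruy and Maillard (2022), Compton and Li (2026)] and for $\rho$-estimates [Baraud, Birgé and Sart (2017)]. Those specially constructed estimates can be compared with every member of a model, sometimes at the cost of a logarithm. Maximum likelihood itself is known to be robust over *convex* sets of densities, such as histograms; see Patilea (2001) and Section 6 of Baraud and Birgé (2018). Apart from histograms, log-spline models are not convex, and we know of no earlier bound of either displayed type for maximum likelihood in them.

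The results are stated in Section 2 and proved in Sections 3 through 6. The main difficulty is that the fit may have spikes of arbitrary height, so that its logarithm admits no a priori bound. To deal with this, we construct for any spline $s$ a positive spline that is large where $s$ oscillates but has a controlled integral against $e^s$ (Lemma 2). The construction uses the alternation theorem of Jones and Karlovitz (1970) and is in the spirit of the Markov–Stieltjes inequalities [see Karlin and Studden (1966)]. We also use the hole-filling iteration of Widman (1971) and exponential weights of the kind familiar from the linear theory [de Boor (1976), Demko (1977)].

## 2. Statement of results

Let $q\ge2$ be an integer. Given knots $t_0<\dots<t_K$, partition $\mathscr Y=[t_0,t_K]$ into the *cells* $I_k=[t_{k-1},t_k)$, $1\le k\le K$, with the last one closed. Let $h_k$ be the length of $I_k$. Let $\mathscr S$ be the space of $(q-2)$-times continuously differentiable functions that are polynomials of degree less than $q$ on each cell. Its dimension is $J=K+q-1$. Let $\mathscr F$ be the set of densities $e^s$ with $s\in\mathscr S$.

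We identify a density with its distribution. Set $\|P-Q\|=\int|dP-dQ|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2(P,Q)\le\|P-Q\|$.

The *fit* to a distribution $P$ is the density $f^*\in\mathscr F$ that maximizes $\int\log f\,dP$ over $f\in\mathscr F$. It is characterized by the likelihood equations

$$\int vf^*=\int v\,dP,\qquad v\in\mathscr S.\tag{1}$$

The fit is unique when it exists. It exists whenever $P$ dominates a positive multiple of the uniform distribution $U$ on $\mathscr Y$.

Given $A\ge1$ and $\alpha\ge0$, let $\mathscr G=\mathscr G(A,\alpha)$ be the set of $g\in\mathscr F$ such that

$$h_k\,g(x)\le A(1+|k-l|)^\alpha\,h_l\,g(y),\qquad x\in I_k,\ y\in I_l,\ 1\le k,l\le K.\tag{2}$$

For equally spaced knots and $\alpha=0$, this says that $\max g\le A\min g$. Throughout, $M$ and $c$ denote positive constants that may change from line to line. Unless otherwise indicated, they depend only on $q$, $A$ and $\alpha$.

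**Theorem 1.** *Suppose that $\alpha<1$. Let $P$ be any distribution on $\mathscr Y$ whose fit $f^*$ exists. Then, for every $g\in\mathscr G$,*

(i) $\ \|f^*-g\|\le M\|P-g\|$;

(ii) $\ H(f^*,g)\le MH(P,g)$.

Now let $Y_1,\dots,Y_n$ be a random sample from an arbitrary distribution $P$ on $\mathscr Y$. Let at most $\nu$ of the observations be replaced by other points of $\mathscr Y$, in a manner that may depend on the whole sample. Let $P_n$ and $P_n'$ be the empirical distributions before and after this replacement. Define $\hat f$ as the fit to

$$\hat P=(1-\zeta)P_n'+\zeta U,\qquad 0\le\zeta\le1/n.$$

The choice $\zeta=0$ gives the ordinary maximum-likelihood estimate. When that estimate fails to exist, any positive $\zeta$ in this range may be used, however small.

**Theorem 2.** *Suppose that $\alpha<1$.*

(i) *For $t>0$, with probability at least $1-e^{-t}$, simultaneously for all $K$ and all choices of knots in $\mathscr Y$,*

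$$\|\hat f-P\|\le M\Big[\inf_{g\in\mathscr G}\|P-g\|+\sqrt{(J+t)/n}+\nu/n\Big].$$

(ii) *For nonrandom knots,*

$$EH^2(\hat f,P)\le M\Big[\inf_{g\in\mathscr G}H^2(P,g)+(J+\nu)/n\Big].$$

**Corollary.** *Let $P$ have density $f$ on $[0,1]$, and let the knots be equally spaced.*

(i) *Suppose that $\log f$ lies in a Hölder ball of order $p\in(0,q]$, or that $f$, which may vanish, lies in a Hölder ball of order $p\in(0,1)$. If $K=\lceil n^{1/(2p+1)}\rceil$, then*

$$E\|\hat f-f\|\le M\big[n^{-p/(2p+1)}+\nu/n\big],$$

*where $M$ depends only on $q$ and the ball.*

(ii) *If $K\to\infty$, $K/n\to0$ and $\nu/n\to0$, then $\|\hat f-f\|\to0$ almost surely for every density $f$.*

No estimate can improve on the order of either term in (i). For the first term see Devroye and Györfi (1985), and for the second see the two-point argument in Chen, Gao and Ren (2018).

Next let $\mathscr Y=[0,1]^d$, and let $\mathscr S$ be the tensor product of $d$ spline spaces, each with $K$ equal cells, so that $J=(K+q-1)^d$. The cells are now cubes indexed by $k\in\{1,\dots,K\}^d$. In (2), $|k-l|$ is the maximum norm and the factors $h_k,h_l$ are omitted. The exponent $\alpha$ is now unrestricted, so $g$ may be as small as any fixed power of $1/K$.

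**Theorem 3.** *Let $d\ge1$, $\alpha\ge0$, $n\ge\max(K,16)$ and $\zeta=1/n$. Set $\ell_n=(\log\log n)^{d+\alpha}$. Then, with $M$ depending also on $d$,*

$$E\|\hat f-P\|\le M\ell_n\Big[\inf_{g\in\mathscr G}\|P-g\|+(J+\nu)/n\Big]+M\sqrt{J/n}$$

*and*

$$EH^2(\hat f,P)\le M\ell_n\Big[\inf_{g\in\mathscr G}H^2(P,g)+(J+\nu)/n\Big].$$

We do not know whether the factor $\ell_n$ can be removed when $\alpha\ge1$ or $d\ge2$.

The exponential example in Section 1 shows that some restriction on $g$ is needed in Theorem 1. Condition (2) also forces adjacent cells to have comparable lengths. The last result shows what can happen otherwise.

**Theorem 4.** *Let $q=4$, and fix an integer $N\ge4$ and $0<\varepsilon<1$. Let the knots be $0,1,\dots,N,X$. Let $P$ spread mass $1-\varepsilon$ uniformly over $[0,N]$ and mass $\varepsilon$ uniformly over $[N,X]$. Then $\inf_{g\in\mathscr F}\|P-g\|\le2\varepsilon$. Nevertheless, $f^*\to0$ in Lebesgue measure on $[0,N]$ as $X\to\infty$, and hence*

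$$\liminf_{X\to\infty}\|f^*-P\|\ge2(1-\varepsilon).$$

When $\varepsilon=1/(N+1)$, the cells are equally probable. This is the population version of placing knots at order statistics, a practice described in Stone (1990) and Kooperberg and Stone (1991).

## 3. Proof of Theorem 1

Fix $P$ and $g\in\mathscr G$. Set $g_k=\int_{I_k}g$ and $\|v\|_k=\sup_{I_k}|v|$. A set of cell indices is identified with the union of its cells. By (2) and the continuity of $g$,

$$\sup_{I_k}g\le A\inf_{I_k}g,\qquad g_k\le A(1+|k-l|)^\alpha g_l,\qquad h_k\le Mh_{k\pm1}.\tag{3}$$

Let $B_1,\dots,B_J$ be the $B$-spline basis of $\mathscr S$. These functions are nonnegative and sum to 1. The function $B_j$ is supported on the cells $I_k$ with $k\le j<k+q$, and we call it *active* on those cells. The de Boor–Fix formula for the coefficients [see de Boor (1978)], Markov's inequality for polynomials and the last part of (3) give

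$$|\theta_j|\le M\Big\|\sum_i\theta_iB_i\Big\|_k\quad\text{if $B_j$ is active on $I_k$.}\tag{4}$$

Applying (1) to the sum of the $B$-splines active on $I_k$, we get

$$f^*(I_k)\le\sum_{|l-k|<q}P(I_l).\tag{5}$$

For a signed measure $\sigma$, let $\varepsilon_k(\sigma)$ be the supremum of $|\int_{I_k}v\,d\sigma|$ over polynomials $v$ of degree less than $q$ with $\|v\|_k\le1$. Set

$$\varepsilon_k=\varepsilon_k(P-g)\quad\text{and}\quad\eta_k=\min(\varepsilon_k,\varepsilon_k^2/g_k).$$

We will prove the following stronger form of the theorem:

$$\|f^*-g\|\le M\sum_k\varepsilon_k\quad\text{and}\quad H^2(f^*,g)\le M\sum_k\eta_k.\tag{6}$$

Let $c_0\in(0,1)$ be a small constant. Call $k$ *good* if $\varepsilon_k\le c_0g_k$ and *bad* otherwise. Call $k$ *clean* if every $l$ with $|l-k|<q$ is good. Set $b_k=\varepsilon_k$ for bad $k$ and $b_k=0$ for good $k$. Then

$$P(I_k)\le2g_k+b_k,\qquad b_k\le\eta_k/c_0,\qquad g_k\le b_k/c_0\ \text{ if $k$ is bad.}\tag{7}$$

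If $v$ is a polynomial of degree less than $q$ that is nonnegative on $I_k$, then $\int_{I_k}vg\ge cg_k\|v\|_k$ by (3). Thus, for $c_0$ small enough,

$$\int_{I_k}v\,dP\ge c_0g_k\|v\|_k\quad\text{if $k$ is good.}\tag{8}$$

One further smallness requirement on $c_0$ appears in Lemma 5.

In the first two lemmas, $W$ is the closure of a union of $L$ consecutive cells.

**Lemma 1.** *Let $s\in\mathscr S$, and let $m$ be a Lipschitz function such that $r=m-s>0$ on $W$. Set $\kappa=\int_W|m'|/r$. Then there is a $w\in\mathscr S$ such that $|w-r|\le\kappa r$ on $W$.*

*Proof.* The restrictions of the splines to $W$ form a space of dimension $N=L+q-1$. By the variation-diminishing property of $B$-splines, a member of this space has at most $N-1$ sign changes and its derivative has at most $N-2$.

The theorem of Jones and Karlovitz (1970) is as follows. If no member of an $N$-dimensional subspace of $C(W)$ has more than $N-1$ sign changes, then every continuous function has a best uniform approximation from the subspace whose error attains its maximum modulus, with alternating signs, at $N+1$ points.

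Apply this to the function 1 and the subspace $\{w/r:w\in\mathscr S\}$. We obtain an error $\psi=1-w/r$ that takes the values $\pm\delta$ alternately at points $x_0<\dots<x_N$, where $\delta=\max_W|\psi|\le1$. Suppose that $\delta>\kappa$.

Let $\mathscr N$ consist of the knots, the points at which $m$ is not differentiable, and the points at which $|\psi'|\le2|m'|/r$. Since $\psi$ is Lipschitz, $\psi(\mathscr N)$ has measure at most $\int_{\mathscr N}|\psi'|\le2\kappa$. Hence there is an $a\in(-\delta,\delta)$ outside $\psi(\mathscr N)$. For $1\le i\le N$, let $y_i$ be the first point of $(x_{i-1},x_i)$ at which $\psi=a$. Then $y_i\notin\mathscr N$, so the numbers $\psi'(y_i)$ are nonzero and alternate in sign.

Set $v=(1-a)s+w\in\mathscr S$. Then $r(\psi-a)=(1-a)m-v$, so

$$v'(y_i)=(1-a)m'(y_i)-r(y_i)\psi'(y_i).$$

Since $0<1-a<2$ and $y_i\notin\mathscr N$, the last term determines the sign. Thus $v'$ has at least $N-1$ sign changes, which is impossible. □

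Given $s\in\mathscr S$, set $\omega_k=\sup_{I_k}s-\inf_{I_k}s$. The constants in the next lemma do not depend on $s$.

**Lemma 2.** *For every $s\in\mathscr S$ there is a $w\in\mathscr S$, positive on $W$, such that*

(i) $\ \int_Wwe^s\le ML^2\int_We^s$;

(ii) $\ \omega_k/4\le\|w\|_k\le3\inf_{I_k}w+M\omega_k$ *for every cell $I_k\subset W$.*

*Proof.* Let $Z$ consist of the knots in $W$ together with the zeros of $s'$ inside those cells of $W$ on which $s$ is nonconstant. Then $Z$ has at most $qL$ points, and $s$ is monotone between consecutive ones. For $z\in Z$ and $x\in W$, let $[z,x]$ denote the closed interval with these endpoints, in either order. Set

$$d_z(x)=s(z)-\min_{[z,x]}s,\qquad m_z=s(z)+1-\sqrt{1+d_z},\qquad m=\max_{z\in Z}m_z.$$

Since $\sqrt{1+d}\le1+d/2$,

$$m_z(x)-s(x)\ge d_z(x)/2\quad\text{whenever }s(x)=\min_{[z,x]}s.\tag{9}$$

For every $x$, this condition holds for a neighboring point $z\in Z$. Hence $m\ge s$. Set $T=80q^2L^2$ and $r=m+T-s$.

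On each side of $z$ the function $d_z$ is monotone, and it is locally constant wherever the condition in (9) fails. Therefore

$$\int_W\frac{|m_z'|}{r}\le2\int_0^\infty\frac{dy}{2\sqrt y\,(y/2+T)}=\pi\sqrt{2/T}.$$

Summing over $z$ gives $\int_W|m'|/r\le1/2$. By Lemma 1, there is a $w\in\mathscr S$ with $r/2\le w\le3r/2$ on $W$.

The lower bound in (ii) follows from (9), with $z\in Z$ a maximum point and $x$ a minimum point of $s$ on the closed cell. For the upper bound, note that $|m'|\le|s'|/2$ almost everywhere. The variation of $s$ on $I_k$ is at most $(q-1)\omega_k$, so the oscillation of $r$ there is at most $M\omega_k$.

We turn to (i). Set $\mu=\int_We^s$. Let $\rho$ be the ratio of the length of $W$ to that of its shortest cell, so that $\log\rho\le ML$ by (3). For $z\in Z$ and $D\ge1$, the set $V_z(D)=\{x\in W:d_z(x)\le D\}$ is an interval containing $z$. We claim that its length satisfies

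$$e^{s(z)}|V_z(D)|\le MD\rho\mu.\tag{10}$$

Choose a closed subinterval $V$ of length $|V_z(D)|/(2\rho)$ having $z$ as an endpoint, say the left one. It contains at most one knot. After shortening $V$ by at most half, we can arrange that

$$|s'|\le MR/|V|\ \text{ on }V,\qquad\text{where }R=\max_V|s-s(z)|.\tag{11}$$

Indeed, if no knot is interior to $V$, this is Markov's inequality. If a knot $t$ lies in the right half of $V$, replace $V$ by $[z,t]$. Suppose finally that an interior knot $t$ lies in the left half. Then $z$ is not a knot, so $s'(z)=0$ and $q\ge3$. On $V$ write $s(x)=p(x)+\theta(t-x)_+^{q-1}$, where $p$ is a polynomial of degree less than $q$. Since $|p-s(z)|\le R$ on the right half of $V$, we have $|p'|\le MR/|V|$ on all of $V$. The derivative of the second term has its largest modulus at $z$, where it equals $-p'(z)$. This proves (11).

Now $s\ge s(z)-D$ on $V$. If $R\le D$, then (11) shows that $s\ge s(z)-1$ on an interval of length $|V|/(MD)$. If $R>D$, then $\max_Vs=s(z)+R$, and (11) shows that $s\ge s(z)$ on an interval of length $|V|/M$. In either case (10) follows.

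Set $\Delta=s(z)-s$. Then $m_z-s\le\Delta$, and $m_z>s$ implies that $d_z<(1+\Delta)^2$. For each integer $i\ge0$, it follows from (10) that the integral of $e^s$ over $\{m_z>s,\ i\le\Delta<i+1\}$ is at most $M\rho(i+2)^2e^{-i}\mu$. With $i_0=\lceil2\log\rho\rceil$, we get

$$\int_W(m_z-s)_+e^s\le i_0\mu+M\mu\sum_{i\ge i_0}(i+2)^3e^{-i/2}\le ML\mu.$$

Summing over $z$ and adding $T\mu$ gives $\int_Wre^s\le ML^2\mu$. This proves (i). □

From now on, $s=\log f^*$.

**Lemma 3.** *Let $W=\{k',\dots,k''\}$ have $L$ elements, where $k'$ is clean or equal to 1 and $k''$ is clean or equal to $K$. Let $\partial W$ consist of $k',\dots,k'+q-1$ if $k'>1$, together with $k''-q+1,\dots,k''$ if $k''<K$. Suppose that $\partial W\subset W$. Then*

$$\sum_{l\in W,\ l\ \mathrm{good}}g_l\omega_l\le ML^2f^*(W)+M\sum_{l\in\partial W}g_l\omega_l.$$

*Proof.* Take $w$ from Lemma 2. By (8) and Lemma 2(ii), the left side is at most $M\int_Ww\,dP$.

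Expand $w$ on $W$ in $B$-splines. If $B_j$ vanishes outside $W$, then $\int_WB_j\,d(P-f^*)=0$ by (1). Any other $B_j$ that occurs is active on $I_{k'}$ with $k'>1$, or on $I_{k''}$ with $k''<K$. In the first case its support consists of good cells, so $\int B_jf^*=\int B_j\,dP\le Mg_{k'}$. The second case is symmetric. By (4) and Lemma 2(i),

$$\int_Ww\,dP\le ML^2f^*(W)+Mg_{k'}\|w\|_{k'}1_{\{k'>1\}}+Mg_{k''}\|w\|_{k''}1_{\{k''<K\}}.$$

Suppose that $k'>1$, and let $V=\{k',\dots,k'+q-1\}$, the support of $B_{k'+q-1}$. By (1), (4) and (8),

$$f^*(V)\ge\int B_{k'+q-1}\,dP\ge cg_{k'}.$$

Lemma 2(i) now gives $g_{k'}\inf_Vw\le ML^2f^*(W)$. Applying Lemma 2(ii) successively to the $q$ cells of $V$, we get

$$\|w\|_{k'}\le3^q\inf_Vw+M\sum_{l\in V}\omega_l.$$

These two inequalities and (3) bound the term at $k'$ as required. The term at $k''$ is handled in the same way. □

**Lemma 4.** *There is a constant $M_0$ such that the cells that are not clean or have $\omega_k>M_0$ have total $g$-mass at most $M\sum_lb_l$.*

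*Proof.* For the cells that are not clean, this follows from (3) and (7).

Fix a clean $k$ and set $W_0=\{k\}$. For $i\ge1$, let $W_i=W_i(k)$ extend from the $(qi)$th clean index to the left of $k$ to the $(qi)$th clean index to its right. If there are too few clean indices on one side, extend $W_i$ to 1 or $K$ on that side. Let $L_i$ be the number of elements of $W_i$, and let $\Omega_i$ be the sum of $g_l\omega_l$ over good $l\in W_i$.

The set $\partial W_i$ consists of good elements of $W_i\setminus W_{i-1}$. By Lemma 3,

$$\Omega_i\le ML_i^2f^*(W_i)+M(\Omega_i-\Omega_{i-1}).$$

Thus $\Omega_{i-1}\le\lambda\Omega_i+L_i^2f^*(W_i)$ for a constant $\lambda\in(0,1)$. Since $\Omega_i$ is eventually constant,

$$g_k\omega_k\le\sum_{i\ge1}\lambda^{i-1}L_i^2f^*(W_i).\tag{12}$$

Let $W_i^+$ be the set of indices at distance less than $q$ from $W_i$, and set

$$y_i=g_k^{-1}\sum_{l\in W_i^+}b_l.$$

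For $l\in W_i^+$, the ratio $g_l/g_k$ lies between $cL_i^{-\alpha}$ and $ML_i^\alpha$. By (7), therefore, $W_i^+$ has at most $ML_i^\alpha y_i$ bad elements. Since $W_i$ has at most $2qi+1$ clean elements,

$$L_i\le M(i+L_i^\alpha y_i).$$

As $\alpha<1$, it follows that $L_i\le M(i+y_i)^{1/(1-\alpha)}$. Also, $f^*(W_i)\le Mg_k(L_i^2+y_i)$ by (5) and (7). With $\gamma=4/(1-\alpha)$, we conclude from (12) that

$$\omega_k\le M\sum_{i\ge1}\lambda^i(i+y_i)^\gamma.$$

Set $\lambda_1=\lambda^{1/(2\gamma)}$. If $y_i\le\lambda_1^{-i}$ for all $i$, then $\omega_k$ is at most a constant $M_0$. Consequently, if $\omega_k>M_0$, then

$$g_k\le\sum_{i\ge1}\lambda_1^i\sum_{l\in W_i^+(k)}b_l.$$

For given $i$ and $l$, at most $Mi$ clean indices $k$ satisfy $l\in W_i^+(k)$. Summation over $k$ completes the proof. □

Write $u=\log(f^*/g)=\sum_j\theta_jB_j$, and set $a_k=\|u\|_k$. The next two lemmas hold for every $\alpha\ge0$.

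**Lemma 5.** *If $c_0$ is small enough, there is a constant $\tau\in(0,1)$ with the following property. Let $(\chi_j)$ be positive numbers with $|\log\chi_i-\log\chi_j|\le\tau|i-j|$ for all $i,j$. Then, for clean $l$,*

$$\int_{I_l}\Big(\sum_j\chi_j\theta_jB_j\Big)\,d(f^*-P)\ge\chi_l\big[c\,g_l\min(a_l,a_l^2)-M\eta_l\big].$$

*Proof.* The constants in this proof do not depend on $c_0$ or $\tau$. Let $v$ be the integrand. By (4), $\|v-\chi_lu\|_l\le M\tau\chi_la_l$.

By (5), $f^*(I_l)\le Mg_l$, and hence $\int_{I_l}|f^*-g|\le Mg_l\min(1,a_l)$. Moreover, $y(e^y-1)\ge\min(|y|,y^2)/2$ for all real $y$, and $|u|\ge a_l/2$ on a fixed fraction of $I_l$. Thus

$$\int_{I_l}u(f^*-g)\ge cg_l\min(a_l,a_l^2).$$

Writing $f^*-P=(f^*-g)-(P-g)$, we obtain

$$\int_{I_l}v\,d(f^*-P)\ge\chi_l\big[(c-M\tau)g_l\min(a_l,a_l^2)-Ma_l\varepsilon_l\big].$$

Choose $\tau$ and $c_0$ so that $M\tau\le c/4$ and $Mc_0\le c/4$. If $a_l>1$, then $Ma_l\varepsilon_l\le cg_la_l/4$. If $a_l\le1$, then $Ma_l\varepsilon_l\le cg_la_l^2/4+M^2\varepsilon_l^2/(cg_l)$. Since $l$ is good, $\varepsilon_l^2/g_l=\eta_l$. □

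**Lemma 6.** *Let $\mathscr R$ be a set of cells containing all the bad ones, and suppose that $a_k\le M_1$ for $k\notin\mathscr R$. Then, with $M$ depending also on $M_1$,*

$$\|f^*-g\|\le M\Big[g(\mathscr R)+\sum_k\varepsilon_k\Big]\quad\text{and}\quad H^2(f^*,g)\le M\Big[g(\mathscr R)+\sum_k\eta_k\Big].$$

*Proof.* Let $\mathscr R'$ be the set of indices at distance less than $q$ from $\mathscr R$. By (3), (5) and (7),

$$f^*(\mathscr R')+g(\mathscr R')\le M\Big[g(\mathscr R)+\sum_kb_k\Big].$$

This bounds the contribution of $\mathscr R'$ to both distances.

Fix $k\notin\mathscr R'$ and set $\chi_j=e^{-\tau|j-k|}$. Let $v$ be the sum of $\chi_j\theta_jB_j$ over those $j$ for which $B_j$ is active on no cell of $\mathscr R$. By (1), the integrals $\int_{I_l}v\,d(f^*-P)$ sum to zero. For $l\in\mathscr R$ the integral vanishes. For $l\in\mathscr R'\setminus\mathscr R$ it is at least $-M\chi_lg_l$ by (4), since $l$ is good and $a_l\le M_1$. For $l\notin\mathscr R'$, no active $B$-spline has been omitted and Lemma 5 applies.

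Set $\delta_l=1$ for $l\in\mathscr R'$ and $\delta_l=\varepsilon_l/g_l$ otherwise. Keeping only the $k$th of the positive terms supplied by Lemma 5, we get

$$g_ka_k^2\le M\sum_le^{-\tau|k-l|}g_l\delta_l^2.$$

Multiplying by $g_k$, taking square roots and using (3), we also get

$$g_ka_k\le M\sum_le^{-\tau|k-l|/2}(1+|k-l|)^{\alpha/2}g_l\delta_l.$$

The contributions of $I_k$ to $H^2(f^*,g)$ and $\|f^*-g\|$ are at most $Mg_ka_k^2$ and $Mg_ka_k$, respectively. Now sum over $k\notin\mathscr R'$. □

To prove (6), let $\mathscr R$ consist of the cells at distance less than $q$ from a cell described in Lemma 4. Then $g(\mathscr R)\le M\sum_kb_k$. Suppose that $k\notin\mathscr R$. The support of $B_k$ consists of good cells, and $u$ has oscillation at most $M$ on it. By (1), (4), (7) and (8), both $\int B_ke^ug=\int B_k\,dP$ and $\int B_kg$ lie between $cg_k$ and $Mg_k$. Therefore $a_k\le M$, and (6) follows from Lemma 6 and (7).

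Since $\sum_k\varepsilon_k\le\|P-g\|$, the first conclusion of the theorem holds. For the second, let $H_k^2$ be the contribution of $I_k$ to $H^2(P,g)$. By the Schwarz inequality, $\varepsilon_k\le H_k(2\sqrt{g_k}+H_k)$. Considering the cases $H_k^2\le g_k$ and $H_k^2>g_k$ separately, we find that

$$\min(\varepsilon_k,\varepsilon_k^2/g_k)\le9H_k^2.\tag{13}$$

The second conclusion follows from (6) and (13). □

## 4. Proof of Theorem 2

We apply (6) with $\hat P$ in place of $P$. Observe that $\|\hat P-P_n\|\le2(\nu+1)/n$ and that

$$\varepsilon_k(\hat P-g)\le\varepsilon_k(\hat P-P_n)+\xi_k+\varepsilon_k(P-g),\qquad\text{where }\xi_k=\varepsilon_k(P_n-P).\tag{14}$$

Let $Z_K$ be the supremum of $|P_n(C)-P(C)|$ over unions $C$ of at most $qK$ intervals. If $v$ is a polynomial of degree less than $q$ on each of $K$ cells, then every set $\{v>y\}$ is such a union. Integrating over $-1\le y\le1$ shows that $\sum_k\xi_k\le2Z_K$, whatever the knots.

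These unions form a class of Vapnik–Chervonenkis dimension $2qK$, so $EZ_K\le M\sqrt{K/n}$. By the bounded differences inequality, $Z_K$ exceeds its mean by $\sqrt{(K+t)/(2n)}$ with probability at most $e^{-K-t}$. For both facts see Chapters 2–4 of Devroye and Lugosi (2001). Since $\sum_{K\ge1}e^{-K}<1$, conclusion (i) follows from (6), (14) and the triangle inequality.

For (ii), set $\phi_k(x)=\min(x,x^2/g_k)$. This function is increasing, and

$$\phi_k(x+y+z)\le9[\phi_k(x)+\phi_k(y)+\phi_k(z)].$$

Set $p_k=P(I_k)$. Clearly $E\xi_k\le2p_k$. Expanding polynomials in a fixed basis rescaled to $I_k$, we also have

$$E\xi_k^2\le Mp_k/n.\tag{15}$$

If $p_k\le4g_k$, then $E\phi_k(\xi_k)\le M/n$. Otherwise,

$$E\phi_k(\xi_k)\le2p_k\le8(\sqrt{p_k}-\sqrt{g_k})^2\le8H_k^2.$$

Together with (13) and (14), these bounds yield

$$E\sum_k\phi_k\big(\varepsilon_k(\hat P-g)\big)\le M\big[H^2(P,g)+(J+\nu)/n\big].\tag{16}$$

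Conclusion (ii) follows from (6), (16) and the triangle inequality. □

*Proof of the Corollary.* Suppose that $\log f$ lies in a Hölder ball of order $p\le q$. Then some $s\in\mathscr S$ satisfies $\|s-\log f\|_\infty\le MK^{-p}$ [see de Boor (1978)]. The density $g$ proportional to $e^s$ belongs to $\mathscr G(A,0)$ for a fixed $A$, and $\|g-f\|\le MK^{-p}$.

Suppose instead that $f$ lies in a Hölder ball of order $p<1$. Set $\varphi=f+K^{-p}$, so that $\varphi(x)/\varphi(y)\le M(1+K|x-y|)^p$. Choose $x_j$ in the support of $B_j$, and set $s=\sum_j\log\varphi(x_j)B_j$. Then $e^{s(x)}$ lies between the extreme values of $\varphi$ within distance $q/K$ of $x$. Thus the density $g$ proportional to $e^s$ belongs to $\mathscr G(A,p)$ for a fixed $A$, and again $\|g-f\|\le MK^{-p}$. In both cases, (i) follows by integrating the bound in Theorem 2(i) over $t$.

For (ii), let $\varphi$ be any continuous, positive density. There are densities $g^{(K)}\in\mathscr F$ that converge uniformly to $\varphi$. Choose $\delta>0$ so that $\varphi(x)/\varphi(y)\le3/2$ when $|x-y|\le\delta$. For large $K$, the ratio $g^{(K)}(x)/g^{(K)}(y)$ is at most 2 for such pairs and at most $\sqrt{\delta K}$ for all pairs. Hence $g^{(K)}\in\mathscr G(2,1/2)$ for large $K$.

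By Theorem 2(i) with $t=2\log n$ and the Borel–Cantelli lemma, $\limsup\|\hat f-f\|\le M\|f-\varphi\|$ almost surely. Here $M$ depends only on $q$, and $\|f-\varphi\|$ can be made arbitrarily small. □

## 5. Proof of Theorem 3

Use tensor-product $B$-splines and polynomials of degree less than $q$ in each variable. Then (3) through (5), (7), (13) through (16) and Lemmas 5 and 6 hold with the same proofs. We use the notation of Section 3 with $\hat P$ and $\hat f=e^s$ in place of $P$ and $f^*$. Lemma 1 has no counterpart here, so we start from a crude upper bound on $u$.

Set $m=\max s\ge0$. By (1) and Jensen's inequality, $\int s\,d\hat P=\int se^s\ge0$. Since $\hat P\ge U/n$, the negative part of $s$ has Lebesgue integral at most $nm$. Thus $\int|s|\le(n+1)m$. By equivalence of norms on each cell and Markov's inequality, $s$ has Lipschitz constant at most $MK^{d+1}nm\le Mn^{d+2}m$. Consequently,

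$$1=\int e^s\ge e^{m-1}\big[Mn^{d+2}(1+m)\big]^{-d},$$

so $m\le M\log n$. Also $g\ge1/(AK^\alpha)$ by (2). Therefore $u\le T$, where $T=M\log n\ge e$.

For $j\in\mathbb Z^d$, let $D(j)$ be the distance from $j$ to the set of bad indices, taken as infinite if there are none. Set

$$\chi_j=\min\big\{1,\ T^{-1}\exp[\tau(D(j)-2q)_+]\big\}\quad\text{and}\quad v=\sum_j\chi_j\theta_jB_j.$$

On a cell $I_l$ that is not clean, $v=u/T$. Since $ue^u\ge-1$ and $u\le T$,

$$\int_{I_l}v\,d(\hat f-\hat P)\ge-g_l-\hat P(I_l).$$

By (3) and (7), these terms sum to at least $-M\sum_k\eta_k$. Applying Lemma 5 to the clean cells and using (1), we get

$$\sum_{l\ \mathrm{clean}}\chi_lg_l\min(a_l,a_l^2)\le M\sum_k\eta_k.\tag{17}$$

Let $\mathscr R$ consist of the cells with $\chi_l<1$ or $a_l>1$. It contains every cell that is not clean. Each cell with $\chi_l<1$ lies within distance $M\log T$ of a bad cell. By (3) and (7), these cells have total $g$-mass at most $M(\log T)^{d+\alpha}\sum_k\eta_k$. By (17), the remaining cells of $\mathscr R$ have $g$-mass at most $M\sum_k\eta_k$. Lemma 6 now gives

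$$\|\hat f-g\|\le M\sum_k\varepsilon_k+M\ell_n\sum_k\eta_k\quad\text{and}\quad H^2(\hat f,g)\le M\ell_n\sum_k\eta_k.$$

The expectation of $\sum_k\eta_k$ is bounded in (16). By (14), (15) and the Schwarz inequality,

$$E\sum_k\varepsilon_k\le\|P-g\|+2(\nu+1)/n+M\sqrt{J/n}.$$

Since $H^2(P,g)\le\|P-g\|$, both conclusions follow. □

## 6. Proof of Theorem 4

As $\theta\to\infty$, the density proportional to $\exp[-\theta(x-N)_+^3]$ converges in $L_1$ to the uniform density on $[0,N]$. This proves the first assertion.

Set $s=\log f^*$ and $R=\max|s|$. In this section constants may depend on $N$ and $\varepsilon$, and $X\ge N+1$. Markov's inequality and $\int e^s=1$ imply that

$$\sup_{I_k}s\le\log\big[M(1+R)/h_k\big].\tag{18}$$

By (1) and Jensen's inequality, $\int s\,dP=\int se^s\ge-\log X$. Since $P$ spreads a fixed positive mass uniformly over each cell,

$$R\le M\int|s|\,dP\le M\big(\log[M(1+R)]+\log X\big).$$

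Hence $R=O(\log X)$. Applying (18) and Markov's inequality on the last cell, we find that $s(N)\to-\infty$, $s'(N)\to0$ and $s''(N)\to0$.

Let $\beta$ be the cubic $B$-spline with knots $0,1,2,3,4$. It is symmetric about 2 and has integral 1. For $0\le y\le1$ we have $\beta(y)=y^3/6$ and $\beta(y+1)=(1+3y+3y^2-3y^3)/6$. Therefore

$$\beta(y)\le\beta(y+1)/4\ \text{ on }[0,1],\quad\text{with equality only at }y=1.\tag{19}$$

On $[0,N]$, write $s(x)=\sum_{j=-3}^{N-1}\theta_j\beta(x-j)$. The three limits above show that $\theta_{N-3}$, $\theta_{N-2}$ and $\theta_{N-1}$ each equal $s(N)+o(1)$, and so tend to $-\infty$.

Consider any sequence $X\to\infty$ along which every $\theta_j$ has a limit in $[-\infty,\infty]$. We claim that $s$ is unbounded on every cell of $[0,N]$. Otherwise there is an $i$, with $1\le i\le N-3$, such that $\theta_{i-4},\dots,\theta_{i-1}$ are bounded and $|\theta_i|\to\infty$. On $[i,i+2]$,

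$$s(x)=O(1)+\theta_i\beta(x-i)+\theta_{i+1}\beta(x-i-1).$$

Since $\int e^s=1$, the function $s$ cannot tend to $+\infty$ on an interval, even along a subsequence. Considering $(i,i+1)$ shows that $\theta_i\to-\infty$. Considering a left neighborhood of $i+2$ then shows that $\limsup\theta_{i+1}/|\theta_i|\le4$. By (19), $s\to-\infty$ uniformly on compact subsets of $(i,i+2)$.

Suppose first that $i\le N-4$, and set

$$v(x)=0.3\,\beta(x-i+2)-\beta(x-i+1)+0.3\,\beta(x-i).$$

This function vanishes for $x\ge N$, so its restriction to $[0,X]$ belongs to $\mathscr S$. By (19) and symmetry, $v\ge0$ outside $(i,i+2)$. Also $v(i)=v(i+2)=1/30$. Thus $\{v<0\}$ lies in a compact subset of $(i,i+2)$, and $\liminf\int ve^s\ge0$. On the other hand, $\int v\,dP\le-0.4(1-\varepsilon)/N$. This contradicts (1).

If $i=N-3$, then $s\to-\infty$ uniformly on compact subsets of $(i,N]$. The same argument applies with the last term of $v$ omitted. This proves the claim.

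Along a further subsequence, $s/\|s\|_k$ converges on each cell $I_k\subset[0,N]$ to a nonzero polynomial. Hence $s$ tends to $+\infty$ or $-\infty$ at almost every point of $[0,N]$. By Fatou's lemma, the limit is $-\infty$ almost everywhere.

Every sequence $X\to\infty$ has a subsequence of this kind, so $f^*\to0$ in measure on $[0,N]$. Finally,

$$\|f^*-P\|\ge2\int_0^N\Big(\frac{1-\varepsilon}{N}-f^*\Big)_+\to2(1-\varepsilon).\qquad\square$$
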